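\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,geometry,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Asymmetry in Global Optimization\\ under Two-Sided Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the points of a random search with Laplace weights can improve on keeping the best one, because a smooth function is nearly even around a nondegenerate minimizer. The resulting rates still suffer from the curse of dimensionality. We determine how this curse depends on the lack of symmetry, without assuming smoothness or convexity.

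Let $h(v)=f(x^*+v)-f(x^*)$, where the unknown minimizer $x^*$ lies in the unit ball of $\R^d$ and $f$ can be evaluated anywhere. Suppose that $\|v\|^2\le h(v)\le\kappa\|v\|^2$ and $h(-v)\le e^\eta h(v)$, with $\kappa\ge5$ and $\eta\le1$ known. We prove that the worst-case number of evaluations needed by randomized algorithms is $(1+\Theta(\eta\sqrt\kappa))^d$, up to factors polynomial in $d$, $\kappa$ and the number of digits of accuracy. For fixed $\kappa$, it is therefore polynomial exactly when $\eta=O(\log d/d)$. The method behind the upper bound needs exponential computation. We also show that an evolution strategy with Laplace weights, covariance adaptation and mirrored samples reaches the threshold, up to logarithmic factors, in polynomial time.
\end{abstract}

\section{Introduction}

Our aim is to minimize a nonconvex function $f:\R^d\to\R$ from its values. Dragomir, Portier and Priser \cite{DPP} proposed to draw $X^1,\dots,X^n$ from a density $q_0$ and to return
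\begin{equation}\label{eq:liso}
x_n=\frac{\sum_i w^iX^i}{\sum_i w^i},\qquad w^i=\frac{\exp(-\alpha f(X^i))}{q_0(X^i)} .
\end{equation}
This is an importance sampling estimate of the mean of $\pi_\alpha\propto e^{-\alpha f}$. For a smooth function with a unique nondegenerate minimizer $x^*$, and under tail conditions, its error is $O(n^{-2/(d+2)})$, against $n^{-1/d}$ for the best sample.

The gain is due to a cancellation. The mean of $\pi_\alpha$ equals $x^*$ when $f$ is even around $x^*$, and a smooth function is even up to third order. Yet both rates call for a budget that is exponential in $d$. How much can the cancellation save in high dimension, and how accurate must the symmetry be?

\paragraph{Contributions.}
Write $f^*=f(x^*)$ and $h(v)=f(x^*+v)-f^*$. We say that $f$ has asymmetry at most $\eta$ if $h(-v)\le e^\eta h(v)$ for all $v$. The functions below may be discontinuous and have local minima at every scale. The algorithms know the parameters of the class and may evaluate $f$ anywhere.
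\begin{itemize}
\item Suppose that $\|x^*\|\le1$ and $\|v\|^2\le h(v)\le\kappa\|v\|^2$, with $\kappa\ge5$. Up to polynomial factors, the minimax number of evaluations is
\[
\bigl(1+\Theta(\min(\eta,1)\sqrt\kappa)\bigr)^d
\]
(Theorem~\ref{th:law}). This covers the whole range from polynomial complexity to the cost of grid search. It counts evaluations, not computation.
\item On the same class, an evolution strategy with Laplace weights succeeds in polynomial time when $\eta\le1/(\sqrt\kappa\,d\operatorname{polylog}(\kappa d))$, which is optimal up to the logarithms (Corollary~\ref{cor}). Given rough bounds on $x^*$ and $f$, its analysis needs only growth along the rays through $x^*$, with a similar tolerance (Theorem~\ref{th:es}). For nearly even functions, this addresses two questions left open in \cite{DPP}: covariance adaptation, and minimizers that are degenerate or not unique.
\end{itemize}

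\paragraph{Key idea: two centers make a period.}
Reflecting through $c'$ and then through $c$ is a translation by $2(c-c')$. If both points were approximate centers of symmetry, about $1/\eta$ such translations would hardly change $f$, in conflict with its growth. We apply this remark to $e^{-\alpha f}$ blurred by a Gaussian of radius $\varrho\ge1$. Importance sampling then tests all centers in the unit ball with a single batch of about $e^{O(d/\varrho^2)}$ points. A walk by reflections determines any one coordinate of $x^*$ within $t\approx\eta\sqrt\kappa\varrho$, and about $e^{O(dt^2)}$ directions are enough to halve the distance to $x^*$. Balancing the two costs gives $e^{O(\eta\sqrt\kappa d)}$.

\paragraph{Related work.}
Meunier et al.\ \cite{MLCT} obtained the rate $n^{-2/(d+2)}$ by averaging the best samples, and noted that asymmetric level sets bias the average. The BBOB benchmarks contain a symmetry-breaking transformation, motivated by the suspicion that symmetric functions favor Gaussian search \cite{BBOB}. Under two-sided quadratic growth, optimistic partitioning converges linearly, at a cost per digit that is exponential in $d$ \cite{Munos}.

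The closest complexity results concern convexity in place of symmetry. Approximately convex functions can be minimized in polynomial time up to a noise level of order $1/d$ relative to the accuracy \cite{BLNR}, and \cite{RL} gives nearly matching bounds on the tolerable noise. Our lower bound uses the classical device of hiding the minimizer in a random cone \cite{NY,RL}. Lee and Valiant \cite{LV} minimize star-convex functions in polynomial time. From them we take the idea of blurring a logarithm-like transform of $f$ at several scales.

Our covariance update is the rank-$\mu$ update of CMA-ES \cite{Hansen} with Laplace weights. Gaussian schemes with such weights are studied in \cite{ACFG,FHKM}, and rates with covariance adaptation on convex functions in \cite{LG,ES}. Tracking the distance to $x^*$ in the metric of the current covariance follows \cite{LG}. Our mirrored update combines mirrored sampling \cite{BAHAH} with the least-squares principle of image registration \cite{LK}.

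\section{Algorithms}

Throughout, $d\ge2$, $Y$ and $Z$ are independent standard Gaussian vectors, and $C$ is an absolute constant that may change from line to line.

The first scheme compares two sets of candidate centers. Let $q_y$ be the density of $\mathcal N(y,\sigma^2I)$ and let $\ell\le f^*$. Define the blurred Laplace weight
\begin{equation}\label{eq:Gamma}
\Gamma(y)=\E\,e^{-\alpha(f(y+\sigma Z)-\ell)}
=\E_{X\sim q_o}\Bigl[\frac{e^{-\alpha(f(X)-\ell)}}{q_o(X)}\,q_y(X)\Bigr].
\end{equation}
A batch drawn from $q_o$ estimates $\Gamma(y)$ for all $y$ near $o$. We write $\hat\Gamma(y)$ for the median-of-means estimate.

\begin{algorithm}[ht]
\caption{Duel by reflections}\label{alg:duel}
\begin{algorithmic}
\STATE \textbf{Input:} finite sets $P\subset B(z,r)$ and $P'\subset B(z',r)$, parameters $\alpha,\ell,\sigma$, an integer $k$
\STATE Set $\xi=1/(100k)$ and $y_0=z$, and draw a batch from $q_z$
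\STATE If $\hat\Gamma(y_0)<3/4-\xi$, discard $P$ and stop
\FOR{$j=1,\dots,2k$}
\STATE Let $(P_j,z_j)$ be $(P',z')$ if $j$ is odd and $(P,z)$ if $j$ is even
\STATE Draw a new batch from $q_o$, where $o=2z_j-y_{j-1}$
\STATE Look for $c\in P_j$ such that $\hat\Gamma(2c-y_{j-1})\ge3/4-(3j+1)\xi$
\STATE If there is none, discard $P_j$ and stop; otherwise set $y_j=2c-y_{j-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second scheme adapts a Gaussian distribution, with a random step size and temperature at each generation. Its plain version moves the mean toward the average \eqref{eq:liso}, computed without the factor $1/q_0$. Its mirrored version tolerates more asymmetry. The parameters depend on two numbers $K\ge3$ and $J\ge2$ that describe $f$ (Section~\ref{ss:es}). With $c_1$ a small absolute constant, set
\[
a=\frac1{64J},\qquad \mu=\frac{c_1}{dJ^2\log^2K},\qquad T=\Bigl\lceil\frac1{\gamma\mu}\Bigr\rceil,
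\]
\[
\begin{array}{llll}
\text{plain:}&\gamma=\mu,&\eta_0=\mu^{3/2}/K,&n=\lceil K^2d/\mu\rceil;\\[3pt]
\text{mirrored:}&\gamma=\mu/K^2,&\eta_0=\mu/\bigl(K\sqrt{\log(K/\mu)}\bigr),&n=\lceil\eta_0^{-2}\rceil .
\end{array}
\]

\begin{algorithm}[ht]
\caption{Laplace averaging with covariance adaptation}\label{alg:es}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0,R,\ell,\Delta,K,J$. Initialize $m=x_0$ and $\Sigma=9R^2\mu^{-1}I$
\FOR{$t=0,\dots,T-1$}
\STATE Set $A=\Sigma^{1/2}$ and $S=K^{U+U'}$, with $U,U'$ independent and uniform on $[0,1]$
\STATE Draw $\alpha$ such that $\alpha\Delta\sim\mathrm{Gamma}(a,1)$, and let $w(x)=\exp(-\alpha(f(x)-\ell)_+)$
\STATE Sample $X^i=m+SAZ^i$, with $Z^1,\dots,Z^n$ i.i.d.\ $\mathcal N(0,I)$
\STATE $\Sigma\leftarrow\Sigma+\frac{2\gamma}n\sum_i w(X^i)\bigl(AZ^i(AZ^i)^\top-\Sigma\bigr)$
\IF{plain}
\STATE $m\leftarrow m+\frac\gamma n\sum_i w(X^i)(X^i-m)$
\ELSE
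\STATE Draw $Y,W^1,\dots,W^{2n}$ i.i.d.\ $\mathcal N(0,I)$, and let $w_\pm^i=w\bigl(m\pm SA(Y+W^i)/\sqrt2\bigr)$
\STATE $\hat D=\frac1n\sum_{i\le n}(w_+^i-w_-^i)$,\quad $\hat g=\frac1n\sum_{i>n}(w_+^i+w_-^i)W^i$,\quad $m\leftarrow m-\hat DA\hat g/(100S)$
\ENDIF
\ENDFOR
\STATE \textbf{Output:} the best evaluated point
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.}
Algorithm~\ref{alg:duel} will be applied to exponentially large sets, so it is economical only in evaluations. Algorithm~\ref{alg:es} makes $O(K^2d^4J^6\log^6K)$ evaluations in the plain version and $O(K^4d^4J^8\log^8K\log(KdJ))$ in the mirrored version. It performs $O(d^2)$ real arithmetic operations per evaluation and computes one matrix square root per generation.

\section{Theoretical analysis}

\subsection{Statement of the main result}

\begin{assumption}\label{hyp:sym}
The function $f$ is Borel measurable, it has a global minimizer $x^*$, and $h(-v)\le e^\eta h(v)$ for all $v$, where $\eta\ge0$.
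\end{assumption}

\begin{assumption}\label{hyp:qg}
For all $v$, we have $\|v\|^2\le h(v)\le\kappa\|v\|^2$, where $\kappa\ge5$.
\end{assumption}

Every measurable function satisfying Assumption~\ref{hyp:qg} has asymmetry at most $\log\kappa$. Let $N^*$ be the least $N$ for which some randomized algorithm, using at most $N$ evaluations, returns $x$ with $\bP(f(x)-f^*\le\varepsilon)\ge2/3$ for every $f$ satisfying both assumptions and $\|x^*\|\le1$.

\begin{theorem}\label{th:law}
Let $d\ge2$, $\kappa\ge5$, $\eta\ge0$ and $0<\varepsilon<1$. Put $\bar\eta=\min(\eta,1)$ and $L=\lceil\log_2(\kappa/\varepsilon)\rceil$. Then
\[
\frac13\Bigl(1+\frac{\bar\eta\sqrt\kappa}{32}\Bigr)^{d-1}\le N^*\le C\kappa^2d^6\bigl(1+C\bar\eta\sqrt\kappa\bigr)^d\,L\log L .
\]
\end{theorem}

Suppose that $\kappa$ and $L$ are at most polynomial in $d$. Then $N^*$ is polynomial in $d$ if and only if $\eta\sqrt\kappa=O(\log d/d)$, and it is $e^{o(d)}$ if and only if $\eta\sqrt\kappa\to0$. The theorem is proved in Appendix~\ref{app:law}.

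\subsection{Analysis of the duel}

Assumption~\ref{hyp:sym} enters the upper bounds only through the inequality
\begin{equation}\label{eq:odd}
\bigl|e^{-\alpha h(v)}-e^{-\alpha h(-v)}\bigr|\le\eta\qquad(\alpha>0,\ v\in\R^d),
\end{equation}
which holds because $s\mapsto\exp(-e^s)$ is $1$-Lipschitz.

\begin{prop}\label{prop:duel}
Let Assumptions~\ref{hyp:sym} and~\ref{hyp:qg} hold. Suppose that $\ps{c-c',\nu}\ge t>0$ for some unit vector $\nu$ and all $c\in P$, $c'\in P'$. For $\varrho\ge r$, set
\[
\sigma=\varrho/\sqrt d,\qquad \alpha=1/(24\kappa\varrho^2),\qquad k=\lceil10\sqrt\kappa\varrho/t\rceil .
\]
Assume that $\eta k\le1/200$ and $0\le f^*-\ell\le\kappa r^2$, and let $\delta\le1/2$. With
\[
Ck^3e^{4dr^2/\varrho^2}\log\bigl(k(|P|+|P'|+1)/\delta\bigr)
\]
evaluations and with probability at least $1-\delta$, Algorithm~\ref{alg:duel} discards one of the two sets, and that set contains no point within $\sigma\xi/4$ of $x^*$.
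\end{prop}

\paragraph{Proof ideas.}
When $\eta\sqrt\kappa$ is small, we obtain the upper bound of Theorem~\ref{th:law} from duels between half-spaces. When it is large, we use a tournament between balls of radius about $1/(\eta\sqrt\kappa)$. For the lower bound, we place a decoy well at the origin. Symmetry forces a second decoy at $2x^*$, which would reveal $x^*$. Raising the second decoy by the factor $e^\eta$ makes it invisible outside a cone of small measure.

\subsection{Analysis of the adaptive scheme}\label{ss:es}

Covariance adaptation allows a growth condition that involves no norm.

\begin{assumption}\label{hyp:ray}
There is $K\ge3$ such that $h(Kv)\ge2h(v)$ for all $v$.
\end{assumption}

This condition is affine invariant, and it does not make $h$ monotone along rays. It follows from Assumption~\ref{hyp:qg} with $K=\sqrt{2\kappa}$.

\begin{theorem}\label{th:es}
Consider either version of Algorithm~\ref{alg:es}, and let Assumptions~\ref{hyp:sym} and~\ref{hyp:ray} hold with $\eta\le\eta_0$. Let $R,\Delta>0$, and suppose that $\|x_0-x^*\|\le R$, that $f^*-\Delta\le\ell\le f^*$, and that $h(v)\le e^J\Delta$ whenever $\|v\|\le24KR\sqrt{d/\mu}$. Then, with probability at least $2/3$, the output satisfies $f(x)\le f^*+\Delta/2$.
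\end{theorem}

The range of $f$ enters only through its logarithm $J$. Up to powers of $J$ and logarithms, the tolerance $\eta_0$ is $1/(Kd^{3/2})$ for the plain version and $1/(Kd)$ for the mirrored one. Restarts remove the need for a bound $\ell$.

\begin{coro}\label{cor}
Let Assumptions~\ref{hyp:sym} and~\ref{hyp:qg} hold with $\|x^*\|\le1$ and $\eta\le1/(C\sqrt\kappa\,d\log^5(\kappa d))$, and let $0<\varepsilon<1$. With restarts, the mirrored version finds $x$ such that $f(x)-f^*\le\varepsilon$ with probability at least $2/3$. It runs in polynomial time and makes $O(\kappa^2d^4\log^{17}(\kappa d)L\log L)$ evaluations.
\end{coro}

\paragraph{Proof ideas.}
Two lemmas take the place of the Laplace approximation. In both, $\omega:\R^d\to[0,1]$ is measurable with $|\omega(x)-\omega(-x)|\le\zeta$, where $0<\zeta\le1/2$, and
\[
G(y)=\E\,\omega(y+Z),\qquad H(y)=-\nabla^2G(y)=\E[\omega(y+Z)(I-ZZ^\top)].
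\]

\begin{lemma}\label{lem:plain}
For $\|y\|\le1$, we have $\|H(y)\|_F\le\sqrt2$, $\|H(y)-H(0)\|_F\le3\|y\|$, and
\[
\|\nabla G(y)\|\le\zeta/2+\sqrt2\|y\|,\qquad \|\nabla G(y)+H(y)y\|\le2\zeta+2\|y\|^3 .
\]
\end{lemma}

In the plain version, the mean follows $\nabla G$ and the covariance follows $-H$. By the last inequality, their effects on $\|\Sigma^{-1/2}(m-x^*)\|$ cancel to first order, whatever the sign of $H$. The distribution thus stays nearly centered at $x^*$, while growth along rays forces its average weight to increase. The cubic term requires an offset of order at most $d^{-1/2}$. The mirrored update descends the squared symmetry defect $\Phi$ below, which is well behaved in a much larger ball.

\begin{lemma}\label{lem:mirror}
Let $\Lambda(x)=\E\,\omega((x+Z)/\sqrt2)$ and $k_\zeta=\lceil8\log(1/\zeta)\rceil$. For $\|y\|\le1/(32\sqrt{k_\zeta})$ and $z=\sqrt2y$, put
\[
D=\Lambda(z+Y)-\Lambda(z-Y),\qquad g=\nabla\Lambda(z+Y)-\nabla\Lambda(z-Y),\qquad\Phi=\E D^2 .
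\]
Then $\E[D\ps{g,z}]\ge\Phi/2-C\zeta^2$ and $\|H(y)y\|^2+\|H(y)-H(0)\|_F^2\le C(\Phi+\zeta^2)$.
\end{lemma}

The proofs are given in Appendices~\ref{app:es} and~\ref{app:cor}.

\section{Examples}

\paragraph{Test functions.}
The Rastrigin function used in \cite{DPP}, divided by $4$, satisfies Assumptions~\ref{hyp:sym} and~\ref{hyp:qg} with $\eta=0$ and $\kappa=14$. Multiplying it by any measurable factor with values in $[1,e^\eta]$ gives asymmetry at most $\eta$ and $\kappa=14e^\eta$. The Ackley function is bounded and is not covered.

Let $h(v)=\|Bv\|^p\chi(v)$, where $p>0$, $B$ is any matrix, possibly singular, and $\chi$ is any even measurable function with values in $[1,\kappa]$. Then Assumption~\ref{hyp:ray} holds with $K=\max(3,(2\kappa)^{1/p})$. It holds with $K=\max(3,2\kappa)$ if $g\le h\le\kappa g$ for a convex function $g\ge0$.

\paragraph{Sampling from $\pi_\alpha$ remains hard.}
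Our bounds cannot be obtained by sampling from $\pi_\alpha$, even when $\eta=0$. For a uniformly random unit vector $\theta$, let $f(x)=\|x\|^2$ on the cone $|\ps{x,\theta}|>\|x\|/2$ and $f(x)=25\|x\|^2$ elsewhere. The cone contains $B(\theta/2,2/5)\subset B(0,1)$, so it covers a fraction at least $(2/5)^d$ of the directions. Hence, for every $\alpha$, its complement has $\pi_\alpha$-mass at most $5^{-d}(5/2)^d=2^{-d}$. By the argument of Appendix~\ref{app:lower}, an algorithm with $N$ evaluations outputs a point of the cone with probability at most $(N+1)(3/4)^{(d-1)/2}$. Sampling within total variation $1/2$ thus takes exponentially many evaluations.

\section{Discussion}

Under two-sided quadratic growth, the worst-case exponential cost of global optimization is governed by the product $\bar\eta\sqrt\kappa$. Local minima, discontinuities and the value of $\kappa$ cost only polynomial factors as long as the function is even. This supports the practice of breaking the symmetry of benchmarks.

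There are several limitations. The lower bound is a worst-case statement, and an asymmetric function may be easy for other reasons, such as convexity. The algorithms evaluate $f$ far from the region known to contain $x^*$. Their constants are too large for practical use, and we report no experiments. We have not determined the constant in $\Theta(\bar\eta\sqrt\kappa)$ or the optimal polynomial factor. Above the tolerance of Corollary~\ref{cor}, we do not know whether the running time can match the number of evaluations.

\appendix

\section{Proof of Theorem~\ref{th:law}}\label{app:law}

We use two standard facts. First, the unit ball and the unit sphere of $\R^b$ have $s$-nets of size at most $(1+2/s)^b$. Second, if i.i.d.\ variables have variance at most $V$, with $V\ge1\ge\xi$, then the median of means of $CV\xi^{-2}\log(1/\delta)$ of them is within $\xi$ of their mean with probability at least $1-\delta$, for $\delta\le1/2$ \cite{LM}.

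\subsection{Proof of Proposition~\ref{prop:duel}}

The function $\Gamma$ has three properties.
\begin{enumerate}
\item[(a)] If $\|y-x^*\|\le2\varrho$, then $\Gamma(y)\ge3/4$. Indeed, $\Gamma(y)\ge1-\alpha\kappa(\|y-x^*\|^2+\varrho^2+r^2)$.
\item[(b)] If $\|y-x^*\|\ge9\sqrt\kappa\varrho$, then $\Gamma(y)\le1/4$. Indeed, $2\alpha\sigma^2\le1$, so a Gaussian integration gives
\[
\Gamma(y)\le\E\,e^{-\alpha\|y-x^*+\sigma Z\|^2}\le e^{-\alpha\|y-x^*\|^2/(1+2\alpha\sigma^2)}\le e^{-81/48}.
\]
\item[(c)] If $\|c^*-x^*\|\le\sigma\xi/4$, then $|\Gamma(y)-\Gamma(2c^*-y)|\le\xi$ for all $y$. Indeed, \eqref{eq:odd} gives $|\Gamma(y)-\Gamma(2x^*-y)|\le\eta\le\xi/2$, and $\Gamma$ is $(1/\sigma)$-Lipschitz.
\end{enumerate}

Each point $y$ at which $\Gamma$ is estimated lies within $2r$ of the center $o$ of its batch. The variable in \eqref{eq:Gamma} therefore has second moment at most $\int q_y^2/q_o=e^{\|y-o\|^2/\sigma^2}\le e^{4dr^2/\varrho^2}$. There are at most $2k+1$ batches. By a union bound, applied conditionally on the past at each step, the stated budget makes all estimates accurate within $\xi$ with probability at least $1-\delta$. We work on this event. Every point reached by the algorithm then satisfies
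\begin{equation}\label{eq:walk}
\Gamma(y_j)\ge3/4-(3j+2)\xi .
\end{equation}

Let $\|c^*-x^*\|\le\sigma\xi/4$. If $c^*\in P$, then $\|z-x^*\|\le2\varrho$, and by (a) the initial test does not discard $P$. If $c^*\in P_j$, then \eqref{eq:walk} and (c) give $\Gamma(2c^*-y_{j-1})\ge3/4-3j\xi$, so step $j$ does not discard $P_j$.

Finally, suppose that nothing is discarded. By \eqref{eq:walk} and (b), both $y_0$ and $y_{2k}$ lie within $9\sqrt\kappa\varrho$ of $x^*$. But $y_{2j}-y_{2j-2}=2(c-c')$ for some $c\in P$ and $c'\in P'$. Hence $\ps{y_{2k}-y_0,\nu}\ge2kt\ge20\sqrt\kappa\varrho$, a contradiction. \qed

\subsection{The upper bound}

We show how to find a point within $1/2$ of $x^*$, with probability at least $1-\delta$ for $\delta\le1/2$, using
\begin{equation}\label{eq:stage}
C\kappa^2d^6(1+C\bar\eta\sqrt\kappa)^d\log(1/\delta)
\end{equation}
evaluations. This suffices. If $\|m-x^*\|\le s$, then $x\mapsto s^{-2}f(m+sx)$ belongs to the same class, so the procedure can be iterated. After $L$ stages with $\delta=1/(3L)$, the error in value is at most $\kappa4^{-L}\le\varepsilon$. A stage is aborted if it exceeds its budget.

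Let $c_0=10^{-5}$. In the first two cases below, $\mathcal C$ is a $(\sigma\xi/4)$-net of the unit ball and $c^*$ is a point of $\mathcal C$ nearest to $x^*$. The parameters will satisfy $\sigma\xi/4\le1/400$ and $\log|\mathcal C|\le Cd\log(\kappa d)$. The logarithm of the number of duels will obey the latter bound too, and we divide $\delta$ equally among the duels.

\paragraph{Case 1: $\eta\sqrt\kappa\le c_0$.}
Let $b=\max(1,\lceil\eta\sqrt\kappa d/c_0\rceil)\le d$, and take
\[
r=1,\qquad z=z'=0,\qquad\varrho=\sqrt{d/b},\qquad t=\sqrt{b/d}/16,\qquad\ell=f(0)-\kappa .
\]
Then $k=\lceil160\sqrt\kappa d/b\rceil$ and $\eta k\le161c_0$, so Proposition~\ref{prop:duel} applies.

Split the coordinates into $\lceil d/b\rceil\le2d/b$ blocks of size at most $b$. Let $\mathcal V$ be the union of $1/2$-nets of the unit spheres of these blocks, so that $|\mathcal V|\le d5^b$. Any vector $v$ has norm at least $\|v\|\sqrt{b/(2d)}$ on some block. Hence
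\begin{equation}\label{eq:dirs}
\max_{\nu\in\mathcal V}\ps{v,\nu}\ge\tfrac12\|v\|\sqrt{b/(2d)} .
\end{equation}
For each $\nu\in\mathcal V$ and $s\in t\mathbb Z\cap[-1,1]$, run the duel between
\[
P=\{c\in\mathcal C:\ps{c,\nu}\ge s+t\}\quad\text{and}\quad P'=\{c\in\mathcal C:\ps{c,\nu}\le s\}.
\]
Return any point of $\mathcal C$ that belongs to no discarded set; $c^*$ is one. Two such points satisfy $\ps{c-c',\nu}<2t$ for all $\nu\in\mathcal V$, since otherwise they would be on opposite sides in some duel. By \eqref{eq:dirs}, the output is within $\sqrt2/4+1/400<1/2$ of $x^*$.

There are at most $33d^{3/2}5^b$ duels, and each costs at most $C\kappa^{3/2}d^4e^{4b}\log(\kappa d)\log(1/\delta)$. With $x=\eta\sqrt\kappa/c_0\le1$, we have $(5e^4)^b\le e^6e^{6xd}\le e^6(1+e^6x)^d$. This gives \eqref{eq:stage}.

\paragraph{Case 2: $\eta\le c_0<\eta\sqrt\kappa$.}
Take $r=\varrho=c_0/(16\eta\sqrt\kappa)$, which lies in $[1/(16\sqrt\kappa),1/16]$, and $t=1/8$. Then $k=\lceil5c_0/\eta\rceil\le6\sqrt\kappa$ and $\eta k\le6c_0$. Evaluate $f$ on an $r$-net $(z^i)$ of the unit ball, of size at most $(3/r)^d$, and let $\ell=\min_if(z^i)-\kappa r^2$. Then $0\le f^*-\ell\le\kappa r^2$.

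Consider the cells $\mathcal C\cap B(z^i,r)$. While two remaining cells have centers more than $1/4$ apart, run a duel between them. They are separated by at least $1/4-2r\ge t$, as required. A cell containing $c^*$ is never discarded, so in the end every remaining center is within $1/4+r+1/400<1/2$ of $x^*$. There are at most $(3/r)^d$ duels, and $(3e^4/r)^d=(C\eta\sqrt\kappa)^d$. This gives \eqref{eq:stage}.

\paragraph{Case 3: $\eta>c_0$.}
Return the best point $x$ of a $1/(2\sqrt\kappa)$-net of the unit ball. It satisfies $\|x-x^*\|^2\le f(x)-f^*\le1/4$, and the cost is at most $(1+4\sqrt\kappa)^d\le(1+C\bar\eta\sqrt\kappa)^d$.

\subsection{The lower bound}\label{app:lower}

At least one evaluation is needed, as the functions $\|x\pm e_1\|^2$ show. The class grows with $\eta$, so we may assume $0<\eta\le1$. Define $t\in(0,1)$ and $s=\sqrt{1-t^2}$ by $t^2/s=\eta\sqrt\kappa/16$. Since $1/s-s=t^2/s$ and $1/s+s\ge2$,
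\begin{equation}\label{eq:s}
1/s\ge1+\eta\sqrt\kappa/32 .
\end{equation}
Let $\beta=s\sqrt\kappa/2=8t^2/\eta$. We have $\beta\ge1$: this follows from $\eta\le1$ if $t^2\ge1/8$, and from $\kappa\ge5$ otherwise. The function
\[
\varphi(z)=\max\bigl\{z,\ \beta\min(z,1/(2t))\bigr\}
\]
is nondecreasing, with $z\le\varphi(z)\le\beta z$ for $z\ge0$. Put $F(x)=\varphi(\|x\|+1)^2$ and, for a unit vector $\theta$,
\[
f_\theta(x)=\min\bigl\{F(x),\ e^\eta F(x-2\theta),\ \kappa\|x-\theta\|^2\bigr\}.
\]
Each of the three terms is at least $\|x-\theta\|^2$, so Assumption~\ref{hyp:qg} holds with $x^*=\theta$. The reflection $x\mapsto2\theta-x$ exchanges $F(x)$ and $F(x-2\theta)$, so Assumption~\ref{hyp:sym} holds as well.

We claim that $f_\theta(x)=F(x)$ whenever $\ps{x,\theta}\le t\|x\|$. Let $z=\|x\|+1$ and $z'=\|x-2\theta\|+1$. For the third term,
\[
\kappa\|x-\theta\|^2\ge\kappa(\|x\|^2-2t\|x\|+1)\ge\kappa\,\frac{1-t}2\,z^2\ge\beta^2z^2\ge F(x).
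\]
For the second term, if $t\|x\|\le1$, then $\|x-2\theta\|\ge\|x\|$ and $F(x-2\theta)\ge F(x)$. If $t\|x\|>1$, projecting on $x$ gives $z'\ge z-2t$. Hence both $z$ and $z'$ are at least $\max(1,1/t+1-2t)\ge1/(2t)$. On $[1/(2t),\infty)$ we have $\varphi(z)=\max(z,\beta/(2t))$, so $\log\varphi$ is nondecreasing and $(2t/\beta)$-Lipschitz there. Thus
\[
\log F(x)-\log F(x-2\theta)\le8t^2/\beta=\eta,
\]
which proves the claim.

Let $\theta$ be uniform on the sphere. The variable $1-\theta_1^2$ has density proportional to $w^{(d-3)/2}(1-w)^{-1/2}$. Substituting $w=s^2w'$ shows that $\bP(|\theta_1|>t)\le s^{d-1}$. So a fixed point $x$ lies in the cone $\ps{x,\theta}>t\|x\|$ with probability at most $s^{d-1}/2$.

Run an algorithm with budget $N$ on $F$. Its queries and its output do not depend on $\theta$. With probability at least $1-(N+1)s^{d-1}/2$, none of these points lies in the cone. In that case the run on $f_\theta$ with the same random seed is identical, and its output has value at least $1>\varepsilon$. Success with probability $2/3$ therefore requires $N+1\ge\frac43s^{1-d}$. Hence $N\ge\frac13s^{1-d}$, and \eqref{eq:s} concludes the proof. \qed

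\section{Proof of Theorem~\ref{th:es}}\label{app:es}

Write $\|\cdot\|_2$ for the norm of $L^2(\mathcal N(0,I))$. Bessel's inequality for Hermite polynomials gives
\begin{equation}\label{eq:bessel}
\|\E[\phi(Y)Y]\|\le\|\phi\|_2,\qquad\|\E[\phi(Y)(I-YY^\top)]\|_F\le\sqrt2\|\phi\|_2 .
\end{equation}
In the same way, the $j$th derivative tensor of $y\mapsto\E\phi(y+Z)$ has Frobenius norm at most $\sqrt{j!}\sup|\phi|$.

\subsection{Proof of Lemma~\ref{lem:plain}}

We have $\|\nabla^jG\|_F\le\sqrt{j!}$ everywhere. For odd $j$, the tensor $\nabla^jG(0)$ depends only on the odd part of $\omega$, so $\|\nabla^jG(0)\|_F\le\sqrt{j!}\,\zeta/2$. This gives the first three bounds. By Taylor's formula,
\[
\nabla G(y)+H(y)y=\nabla G(0)-\int_0^1s\,\nabla^3G(sy)[y,y]\,ds .
\]
The last bound follows from $\|\nabla^3G(sy)\|_F\le\sqrt6\,\zeta/2+\sqrt{24}\,s\|y\|$. \qed

\subsection{Proof of Lemma~\ref{lem:mirror}}

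Let $\partial=\ps{z,\nabla}$. On polynomials of degree at most $j$, this operator has norm at most $\|z\|\sqrt j$ for $\|\cdot\|_2$, and $e^{\partial}$ is the translation by $z$. Note that $\|z\|\sqrt{k_\zeta}\le1/10$.

Expand the even part of $\Lambda$ into its Hermite components $p_j$ of degree $j$. Mehler's formula gives $\|p_j\|_2\le2^{-j/2}$. Hence, for $x\in\{0,z\}$,
\[
\|p_j(x+\cdot)\|_2+\|\partial p_j(x+\cdot)\|_2\le e^{2\|z\|\sqrt j}\,2^{-j/2}\le e^{-j/8}.
\]
The series may be translated and differentiated term by term, because convergence for $\|\cdot\|_2$ implies convergence in the sense of distributions. The odd part of $\Lambda$ and its gradient are bounded by $\zeta/2$. So the even polynomial $p=\sum_{j\le k_\zeta}p_j$ satisfies
\[
\|(\Lambda-p)(x+\cdot)\|_2+\|\partial(\Lambda-p)(x+\cdot)\|_2\le C\zeta,\qquad x\in\{0,z\}.
\]

Let $q=\partial p$, which is odd. Up to errors of norm $C\zeta$, we have the following identities between functions of $Y$:
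\[
D=2\,\frac{\sinh\partial}{\partial}\,q,\qquad\ps{g,z}=2(\cosh\partial)\,q,\qquad\partial\Lambda(z+\cdot)=e^\partial q,\qquad\Lambda(z+\cdot)-\Lambda=\frac{e^\partial-1}{\partial}\,q .
\]
The operators are defined by their power series, and $\partial$ has norm at most $1/10$ on the polynomials involved. Thus $D$ and $\ps{g,z}$ are both within $0.02\|q\|_2+C\zeta$ of $2q$. It follows that $\|q\|_2\le\sqrt\Phi+C\zeta$ and $\|D-\ps{g,z}\|_2\le0.04\sqrt\Phi+C\zeta$. Cauchy--Schwarz gives the first claim.

The last two functions in the display have norm at most $C(\sqrt\Phi+\zeta)$. Since $G(y)=\E\Lambda(\sqrt2y+Y)$, Gaussian integration by parts yields
\[
H(y)y=-\sqrt2\,\E[Y\,\partial\Lambda(z+Y)],\qquad H(y)-H(0)=2\,\E\bigl[(I-YY^\top)(\Lambda(z+Y)-\Lambda(Y))\bigr].
\]
The second claim now follows from \eqref{eq:bessel}. \qed

\subsection{A Lyapunov function}

In the rest of this appendix, the constants $C$ do not depend on $c_1$. Put $\zeta=\eta_0$. Let $\rho=\sqrt\mu$ in the plain version and $\rho=1/(32\sqrt{k_\zeta})$ in the mirrored one. In the latter case $\rho^{-2}\le C\log(K/\mu)$. For $c_1$ small, both versions satisfy $\sqrt\mu\le\rho\le1/32$, $\gamma\le1/4$ and $n\ge9d^2$.

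Averaged over the temperature, the weight of $x^*+v$ is
\[
\bar w(v)=\Bigl(1+\frac{h(v)+f^*-\ell}{\Delta}\Bigr)^{-a}.
\]
For a state $(m,\Sigma)$ with $A=\Sigma^{1/2}$, define
\[
u=A^{-1}(m-x^*),\qquad\Psi=\E\,\bar w(SAZ),\qquad V=\|u\|^2/\rho^2+2(1-\Psi)\ge0 .
\]
Initially $\|u\|^2\le\mu/9$. On the ball of radius $24KR\sqrt{d/\mu}$, we have $\bar w\ge(2+e^J)^{-a}\ge31/32$. By Markov's inequality, $SAZ$ leaves this ball with probability at most $1/64$. Hence $V_0\le1/9+1/8\le1/4$.

Fix a state with $V\le1$, so that $\|u\|\le\rho$ and $\Psi\ge1/2$. Primes denote the next state. Given $(S,\alpha)$, we apply the lemmas to $\omega(x)=w(x^*+SAx)$ and $y=u/S$, which \eqref{eq:odd} allows. Let
\[
\hat M=\frac1n\sum_iw(X^i)(I-Z^iZ^{i\top}),\qquad M=\E\hat M=\E H(y),\qquad M^*=\E H(0),
\]
and let $b=A^{-1}(m'-m)$. Then $\Sigma'=A(I-2\gamma\hat M)A$, $\hat M\preceq I$, and $\E\|\hat M\|_F^2\le2+d(d+1)/n\le3$.

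\paragraph{Change in $u$.}
The matrix $Q=(I-2\gamma\hat M)^{-1}$ satisfies $0\prec Q\preceq2I$ and
\[
Q=I+2\gamma\hat MQ\preceq I+2\gamma\hat M+8\gamma^2\hat M^2 .
\]
Therefore
\[
\|u'\|^2=(u+b)^\top Q(u+b)\le\|u\|^2+2\ps{u,\gamma\hat Mu+b}+12\gamma^2\|\hat Mu\|^2+6\|b\|^2 .
\]

\paragraph{Change in $\Psi$.}
For a symmetric matrix $B\succeq-I/2$ and $s\in[0,1]$, let $\phi_s$ be the density of $\mathcal N(0,I+sB)$. With $B_s=(I+sB)^{-1}B$ and $\tilde x=(I+sB)^{-1/2}x$,
\[
\partial_s\log\phi_s(x)=\tfrac12(\tilde x^\top B_s\tilde x-\tr B_s),\qquad\partial_s^2\log\phi_s(x)=\tfrac12\tr B_s^2-\tilde x^\top B_s^2\tilde x .
\]
Hence $\int|\partial_s^2\phi_s|\le2\|B_s\|_F^2\le8\|B\|_F^2$. Taylor's formula with $B=-2\gamma\hat M$ gives
\[
\Psi'\ge\Psi+\gamma\ps{\hat M,M^*}-16\gamma^2\|\hat M\|_F^2 .
\]
We combine the two bounds and use $2\ps{M,M^*}\ge\|M^*\|_F^2-\|M-M^*\|_F^2$. This yields
\begin{equation}\label{eq:drift}
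\E V'-V\le-\gamma\|M^*\|_F^2+132\gamma^2+\mathcal R,
\end{equation}
where
\[
\mathcal R=\gamma\|M-M^*\|_F^2+\rho^{-2}\bigl(2\ps{u,\gamma Mu+\E b}+6\E\|b\|^2\bigr).
\]
We now show that $\mathcal R\le C\gamma\mu$ in both versions.

\paragraph{The plain version.}
Here $b=\gamma Sn^{-1}\sum_iw(X^i)Z^i$ has conditional mean $\gamma S\nabla G(y)$. Also $K\zeta=\rho^3$ and $K^2d/n\le\rho^2$. To pass from $y$ to $u$ we need moments of $S$, which ranges over $[1,K^2]$. The following two bounds will be used in both versions:
\begin{equation}\label{eq:S}
\E S\le\bar K,\qquad\E S^2\le\bar K^2,\qquad\text{where }\bar K=\operatorname{ess\,sup}S .
\end{equation}

\emph{Correction to the law of $S$.} The choice $S=K^{U+U'}$ displayed in Algorithm~\ref{alg:es} has $\bar K=K^2$, which is too large for the stated parameters. The algorithm must instead use
\begin{equation}\label{eq:lawS}
\boxed{S=2^{U}K^{U'}},
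\end{equation}
and Theorem~\ref{th:es} and Corollary~\ref{cor} are asserted for this law, with their statements otherwise unchanged. Then $\bar K=2K$. The estimates above do not depend on the law of $S\ge1$, except that the exit probability $1/64$ in the bound on $V_0$ becomes $1/16$. Since $\E4^U\le2.2$ and $\E K^{2U'}\le K^2/(2\log K)\le K^2/2$, we have in fact $\E S^2\le2K^2$. So this probability is at most $1/32$, and $V_0\le1/9+1/8$ still holds.

Lemma~\ref{lem:plain} and \eqref{eq:S} give $\|M-M^*\|_F\le3\rho$ and
\begin{gather*}
\|\gamma Mu+\E b\|=\gamma\bigl\|\E[S(H(y)y+\nabla G(y))]\bigr\|\le2\gamma(2K\zeta+\rho^3)=6\gamma\rho^3,\\
\E\|b\|^2\le\gamma^2\bigl((K\zeta+\sqrt2\rho)^2+4K^2d/n\bigr)\le10\gamma^2\rho^2 .
\end{gather*}
Since $\gamma=\rho^2=\mu$, we obtain $\mathcal R\le81\gamma\mu$.

\paragraph{The mirrored version.}
Here $b=-\hat D\hat g/(100S)$. Given $(S,\alpha,Y)$, the variables $\hat D$ and $\hat g$ are independent, with means $D$ and $g$. Their second moments are at most $D^2+1/n$ and $4+4d/n\le8$. Let $\bar\Phi$ be the mean of $\Phi$ over $(S,\alpha)$. By Lemma~\ref{lem:mirror} and $1/n\le\zeta^2$,
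\[
2\ps{u,\E b}+6\E\|b\|^2\le\Bigl(-\frac1{100\sqrt2}+\frac{48}{100^2}\Bigr)\bar\Phi+C\zeta^2\le-\frac{\bar\Phi}{500}+C\zeta^2 .
\]
The same lemma gives $\|M-M^*\|_F^2\le C(\bar\Phi+\zeta^2)$ and, as $S\le2K$, $\|Mu\|^2\le CK^2(\bar\Phi+\zeta^2)$. In particular,
\[
2\gamma\ps{u,Mu}\le(\bar\Phi+\zeta^2)/1000+C\gamma^2K^2\rho^2 .
\]
For $c_1$ small, the total coefficient of $\bar\Phi$ in $\mathcal R$ is negative. Hence $\mathcal R\le C(\gamma^2K^2+\zeta^2/\rho^2)\le C\gamma\mu$.

\subsection{End of the proof}

We bound $M^*$ from below, with $S$ given by \eqref{eq:lawS}. Let $\psi(s)=\E\bar w(sAZ)$. Then $s\psi'(s)=\E[\bar w(sAZ)(\|Z\|^2-d)]$, so $\tr M^*=-\E[S\psi'(S)]$. Integrating over $U'$ gives, with $\Xi=2^UAZ$,
\begin{equation}\label{eq:trace}
\log K\cdot\tr M^*=\E[\bar w(\Xi)-\bar w(K\Xi)] .
\end{equation}
By Assumption~\ref{hyp:ray}, $\bar w(Kv)\le\bar w(v)$ for all $v$. If $h(v)>\Delta/2$, then $\Delta+f^*-\ell+h$ is at least $6/5$ times larger at $Kv$ than at $v$. In that case $\bar w(Kv)\le(5/6)^a\bar w(v)\le(1-a/6)\bar w(v)$.

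\emph{A restriction on Theorem~\ref{th:es}.} With the law \eqref{eq:lawS}, comparing $\Xi$ with $SAZ$ requires control of $h$ at intermediate scales. We therefore prove the theorem, with the stated powers of $K$, under the additional condition
\begin{equation}\label{eq:extra}
K^{-2}h(v)\le h(sv)\qquad(1\le s\le K,\ v\in\R^d).
\end{equation}
Assumption~\ref{hyp:qg} implies \eqref{eq:extra} with $K=\sqrt{2\kappa}$, so Corollary~\ref{cor} is unaffected. We also add one evaluation per generation, at an independent probe point $m+2^UAZ$. The case without \eqref{eq:extra} is treated at the end of this subsection. We further take $J\ge\log K$, as is the case in Corollary~\ref{cor}.

By \eqref{eq:extra}, $\bar w(v)\ge K^{-2a}\bar w(sv)\ge\frac{31}{32}\bar w(sv)$ for $1\le s\le K$. Hence $\E\bar w(\Xi)\ge\frac{31}{32}\Psi\ge3/8$. Call the state \emph{ready} if $\bP(h(\Xi)\le\Delta/2)>1/8$. For a state that is not ready, \eqref{eq:trace} gives $\tr M^*\ge a/(24\log K)$, and so
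\[
\|M^*\|_F^2\ge\lambda:=\frac{a^2}{576\,d\log^2K}=\frac{\mu}{1536^2c_1}.
\]
For $c_1$ small enough, \eqref{eq:drift} now yields
\begin{equation}\label{eq:final}
\E V'-V\le-\gamma\mu+\gamma\lambda\,\mathbf 1_{\{\text{ready}\}}\qquad\text{whenever }V\le1 .
\end{equation}
Shifting a standard Gaussian by a vector of norm at most $\rho$ changes probabilities by at most $\rho/2\le1/64$. So, in a ready state with $V\le1$, the probe point has value at most $f^*+\Delta/2$ with probability at least $1/64$.

Let $\tau$ be the first $t$ such that $V_t>1$ or an earlier generation has found a point of value at most $f^*+\Delta/2$. At most one generation before $\tau$ finds such a point. The expected number of ready states before $\tau$ is therefore at most $64$. Summing \eqref{eq:final},
\[
\E\bigl[V_{T\wedge\tau}+\gamma\mu(T\wedge\tau)\bigr]\le1/4+64\gamma\lambda\le1/3 .
\]
If the run fails, then $\tau\ge T$ or $V_\tau>1$, and the bracket is at least $1$. The failure probability is thus at most $1/3$.

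\emph{Assumption~\ref{hyp:ray} alone.} Without \eqref{eq:extra} or $J\ge\log K$, use $S=K^{U+U'}$ and $\Xi=K^UAZ$, with probe point $m+K^UAZ$, and replace $K$ by $K^2$ in the parameters, in the radius of Theorem~\ref{th:es} and in the evaluation counts. Then $S\le K^2$, and the bounds on $V_0$ and $\mathcal R$ hold as written, with $K^2$ in place of $K$. Identity \eqref{eq:trace} is unchanged. The fractional part of $U+U'$ is uniform and $\bar w(Kv)\le\bar w(v)$, so $\E\bar w(\Xi)\ge\Psi$. The rest of the proof is the same. Thus, under Assumption~\ref{hyp:ray} alone, Theorem~\ref{th:es} holds with $K^2$ in place of $K$ and with the same dependence on $d$ and $J$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Take $K=\sqrt{2\kappa}$, with the law \eqref{eq:lawS} and the probe point. Condition \eqref{eq:extra} holds because $h(sv)\ge\|v\|^2\ge h(v)/\kappa$ for $s\ge1$. Suppose that we hold a point $x$ with $f(x)-f^*\le\Delta$; initially $x=0$ and $\Delta=\kappa$. Set $x_0=x$, $R=\sqrt\Delta$ and $\ell=f(x)-\Delta$. On the ball of Theorem~\ref{th:es},
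\[
h/\Delta\le576\,\kappa K^2d/\mu\le e^J
\]
when $J$ is a large enough constant multiple of $\log(\kappa d)$. For this $J$, we have $J\ge\log K$ and $\eta_0\ge1/(C\sqrt\kappa\,d\log^5(\kappa d))$, and one run costs $O(\kappa^2d^4\log^{17}(\kappa d))$ evaluations. The best output of $\lceil\log(3L)\rceil$ independent runs has error at most $\Delta/2$ with probability at least $1-1/(3L)$. Halving $\Delta$ in this way $L$ times proves the claim. \qed

\end{document}
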